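# Local Exponential Stabilization of Quadrotors Carrying a Rigid Body on Flexible Cables, Uniformly in the Number of Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns three or more quadrotors that hold a rigid body on vertical, undamped cables. Each cable consists of $N$ links whose masses and lengths follow fixed smooth profiles. We ask whether stability survives as $N\to\infty$. The answer is governed by the ratio $\varphi$ of the static tension to the product of link mass and link length. Suppose that $\varphi$ has positive slope toward the quadrotor, as it always does for equal links. Then one decentralized controller locally stabilizes the full nonlinear model. Its decay rate, disturbance gain, and radius of attraction in a discrete Sobolev norm are independent of $N$. Motions started from rest under small forcing stay within $O(1/N)$ of a solution with inextensible continuum cables, for all time. If the cables are identical and equally loaded and $\varphi$ decreases somewhere, then for every controller the ratio of the overshoot in state and input to the decay rate is exponentially large in $N$.

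## I. Introduction

A cable that carries a payload below an aerial vehicle bends and transmits waves. A common way to include this in control design is to replace the cable by a chain of rigid links. Goodarzi and Lee [1], [2] derived such a model for several quadrotors and a rigid payload. Assuming controllability of the linearization, they obtained local exponential stability by feedback of the state of every link. Kotaru, Wu and Sreenath [3] showed that models of this type are differentially flat.

These results treat each number $N$ of links separately. They describe a flexible cable only if their conclusions persist under refinement, and there is reason to doubt that they do. The standard discretization of a uniform string loses boundary observability as the mesh is refined [4]. For linear waves it can be restored by graded meshes, as shown by Ervedoza, Marica and Zuazua [5], while other gradings trap waves [6]. See [7], [8] for recent results on linear schemes.

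Continuum cables have been studied separately. Stabilization is known for linearized heavy chains below a cart [9]–[11], and predictive control of an extensible cable below a quadrotor has been demonstrated numerically [12]. For the nonlinear inextensible string, Preston [13] proved short-time convergence of chains to a whip without gravity. Iguchi and Takayama [14] proved local well-posedness with gravity.

The first contribution of this paper is a stability theorem for the complete nonlinear model of [1], including the quadrotor attitudes, in which no constant depends on $N$. It holds near the hanging equilibrium, provided that the highest frequency the chain can transmit increases toward the quadrotor. The weight of the cable then plays the role of the mesh grading in [5]. Each quadrotor measures only its own motion and that of the adjacent link. No damping is added to the cables.

The second contribution is a converse that applies to all controllers. For identical, equally loaded cables, the two results decide every profile except a borderline case. The third contribution is the continuum limit. We obtain small global solutions with inextensible strings, and an error bound of order $1/N$ on the whole time axis. We are not aware of an earlier stabilization theorem for a nonlinear chain that is uniform in $N$.

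Section II states the model. The controller is constructed in Sections III and IV. The converse and the continuum limit are given in Section V, and an example in Section VI. The proofs are in the Appendix.

## II. Problem Formulation

### A. Equations of Motion

Let $e$ be the upward unit vector, and let $e_1,e_2$ be horizontal and orthonormal. The horizontal part of a vector $v$ is $v^\perp$. The payload has mass $m_L>0$, inertia $J_L>0$, position $x_L$, and attitude $R_L\in\mathsf{SO}(3)$. Cable $i\in\{1,\dots,n\}$ is attached at the body-fixed point $\rho_i$. We omit the index $i$ when one cable is considered.

The nodes of a cable are $x_0,\dots,x_N$, with $N\ge3$, and
$$x_0=x_L+R_L\rho,\qquad x_j-x_{j-1}=l_jq_j,\qquad q_j\in\mathsf S^2 .$$
The quadrotor is at $x_N$. It has mass $m_N=m_Q$, inertia $J$, attitude $R$, thrust $u=fRe$, and control moment $M$. This is the model of [1], with links numbered and directed upward.

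To compare different $N$, we fix smooth positive functions $\lambda,\mu$ on $[0,1]$ for each cable. With $h=1/N$ and $s_j=jh$, let
$$l_j=\int_{s_{j-1}}^{s_j}\lambda\,ds\quad(1\le j\le N),\qquad m_j=\int_{s_j}^{s_{j+1}}\mu\,ds\quad(0\le j<N).$$
Equal links correspond to constant $\lambda$ and $\mu$.

Let $T_j$ be the tension of link $j$, and let $a_j,a_L$ be disturbance forces per unit mass. The equations of motion are
$$m_j(\ddot x_j+ge-a_j)=T_{j+1}q_{j+1}-T_jq_j,\qquad 1\le j<N,\tag{1}$$
$$m_Q(\ddot x_N+ge-a_N)=u-T_Nq_N,\tag{2}$$
$$m_L(\ddot x_L+ge-a_L)=\sum_iF_i^L,\qquad J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L=\sum_i\rho_i\times R_L^TF_i^L,\tag{3}$$
$$J\dot\Omega+\Omega\times J\Omega=M.\tag{4}$$
Here $F^L=T_1q_1-m_0(\ddot x_0+ge-a_0)$, and $\Omega_L,\Omega$ are body angular velocities. For fixed $N$, the tensions and accelerations are smooth functions of the state, the thrusts, and the disturbances.

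We place the origin at the desired payload position $x_d(t)$. A moving command is therefore included by adding $-\ddot x_d$ to every disturbance.

### B. Hanging Equilibrium

We assume throughout that the points $\rho_i^\perp$ are not collinear, so that $n\ge3$. We also assume that there are load shares $\tau_i>0$ and $\Lambda\in\mathbb R$ with
$$\sum_i\tau_i=m_Lg,\qquad\sum_i\tau_i\rho_i=\Lambda e .$$
The desired equilibrium, marked by an asterisk, has $x_L=0$, $R_L=R=I$, $q_j=e$, and
$$T_j^*=\sigma(s_j),\qquad\sigma(s)=\tau+g\int_0^s\mu,\qquad u^*=f^*e=(\sigma(1)+m_Qg)e .$$
Define the *cutoff profile* of the cable by
$$\varphi=\frac{\sigma}{\lambda\mu}.$$
A chain with coefficients frozen at $s$ transmits frequencies up to $2N\sqrt{\varphi(s)}$.

### C. Coordinates and Norms

We work where $e\cdot q_j>0$ and $R_L=\exp\hat\vartheta$ with $|\vartheta|<\pi$. Put
$$w=(x_L,\vartheta),\qquad G_iw=x_L+\vartheta\times\rho_i,\qquad H_iw=(G_iw)^\perp,\qquad Z_iw=e\cdot G_iw,$$
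$$p_j=q_j^\perp,\qquad y_j=Hw+\sum_{k=1}^jl_kp_k,\qquad\theta_j=T_j-T_j^* .$$
The configuration of the payload and cables is $X=(w,y)$, subject to $y_{i0}=H_iw$.

For a sequence $z$, let $Dz_j=(z_{j+1}-z_j)/h$ and
$$\|z\|^2=h\sum_j|z_j|^2,\qquad\|z\|_1=\|z\|+\|Dz\|,\qquad\|z\|_2=\|z\|+\|Dz\|_1 .$$
In $\|y\|$ and the norms of its time derivatives, the sum runs over $1\le j<N$.

The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $N$. We use the elementary inequalities
$$\|z\|_\infty\lesssim\|z\|_1,\qquad\|zz'\|\lesssim\|z\|_1\|z'\|,\qquad\|zz'\|_k\lesssim\|z\|_k\|z'\|_k\quad(k=1,2).$$

## III. Control System Design for the Simplified Dynamic Model

Suppose first that the thrust vector can be assigned. Let $\xi=x_N-x_N^*$. For gains $k_x,k_v,b>0$, the ideal thrust is
$$A=u^*-k_x\xi-k_v(\dot\xi+b\Psi)-m_Qb\dot\Psi,\qquad\Psi=\sigma(1)(q_N-e)+k_x\xi .\tag{5}$$
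Its horizontal linearization is a backstepping law of the type used for cranes in [9], [10]. The use of the unit vector $q_N$ matters for the nonlinear problem. Since $q_N\cdot\dot q_N=0$, the term with $\dot q_N$ does not enter the tension, where it would cost one derivative in the estimates.

The vertical stiffness and damping produced by (5) are $k_z=k_x(1+bk_v)$ and $c_z=k_v+m_Qbk_x$. We require
$$\tfrac12k_z\sum_i|Z_iw|^2+\Lambda|\vartheta^\perp|^2\ge0\quad\text{for all }w.\tag{6}$$
This holds for all gains if $\Lambda\ge0$. Otherwise it holds for large $k_x$, because the $\rho_i^\perp$ are not collinear.

Define symmetric matrices by
$$\mathbf M=\operatorname{diag}(m_LI,J_L)+\sum_i\Big(m_{i0}G_i^TG_i+\sum_{j=1}^Nm_{ij}Z_i^TZ_i\Big),\qquad\mathbf C=\sum_ic_{z,i}Z_i^TZ_i,$$
$$w^T\mathbf Kw=k_z\sum_i|Z_iw|^2+\Lambda|\vartheta^\perp|^2 .$$
Let $\Phi=\sigma(1)p_N+k_xy_N$ and $\eta=\dot y_N+b\Phi$. For given tensions $T_j(t)$, consider the linear system
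$$\begin{aligned}
m_j\ddot y_j&=T_{j+1}p_{j+1}-T_jp_j+m_jr_j,\qquad1\le j<N,\\
m_Q\dot\eta&=-\Phi-k_v\eta+r_N,\\
\mathbf M\ddot w+\mathbf C\dot w+\mathbf Kw&=\sum_iH_i^TT_{i1}p_{i1}+r_0 .
\end{aligned}\tag{7}$$
For $T=T^*$ and $r=0$, this is the linearized closed loop. Put
$$|r|^2=|r_0|^2+\sum_i\Big(|r_N|^2+h\sum_{0<j<N}|r_j|^2\Big),$$
$$E[X]=|w|^2+|\dot w|^2+\sum_i\big(\|\dot y\|^2+\|p\|^2+|\eta|^2\big),\qquad\mathcal D[X]=E[X]+\sum_i\big(|p_1|^2+|p_N|^2\big).$$

**Proposition 1.** *Suppose that (6) holds and that $\varphi_i'>0$ on $[0,1]$ for every $i$. There is $\delta_0>0$, independent of $N$, with the following property. If*
$$\|\theta\|_\infty+\|D\theta\|_\infty+\|\dot\theta\|_\infty\le\delta_0$$
*on every cable, then there is a quadratic form $V$ in $(X,\dot X)$, with coefficients depending on $T$, such that along (7)*
$$V\asymp E,\qquad\dot V\le-c\mathcal D+C|r|^2 .$$

*Proof.* See Appendix A.

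The dissipation $\mathcal D$ includes the directions of the two end links, which the energy does not bound uniformly in $N$. These terms are needed to control the nonlinear tension.

## IV. Control System Design for the Full Dynamic Model

We use the standard dynamic extension in which $f$ and $\dot f$ are controller states [15]. Let $d=u-A$ be the thrust error, and let $\varsigma=e_2\cdot Re_1$ be the heading error. We impose
$$\ddot d+2\dot d+d=0,\qquad\ddot\varsigma+2\dot\varsigma+\varsigma=0 .\tag{8}$$
To realize these equations, note that
$$\ddot u=R\big(\ddot fe+f\dot\Omega\times e+2\dot f\,\Omega\times e+f\,\Omega\times(\Omega\times e)\big),\qquad\ddot\varsigma=e_2\cdot R\big(\dot\Omega\times e_1+\Omega\times(\Omega\times e_1)\big).$$
For $f>0$, the first equation of (8) determines $\ddot f$ and $\dot\Omega\times e$. For $R$ near $I$, the second determines $e\cdot\dot\Omega$. The moment $M$ then follows from (4).

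The controller uses the quadrotor's attitude and angular velocity, together with $\xi$, $q_N$ and their first three derivatives. Its formula does not contain $N$. These signals are functions of the extended state, the disturbances and their first derivatives, so there is no algebraic loop.

Let $\mathbf d$ collect $(d,\dot d,\varsigma,\dot\varsigma)$ over all quadrotors, and write $\partial=d/dt$. We measure the state and the disturbances by
$$\begin{aligned}
\mathcal N={}&|\mathbf d|+\sum_{k\le5}|\partial^kw|+\sum_i\Big(|R-I|+\|p\|_2+\|\theta\|_2+\|\partial^4p\|+\|\partial^5y\|+\sum_{k\le3}\big(\|\partial^kp\|_1+\|\partial^k\theta\|_1\big)\Big),\\
\mathcal A={}&\sum_{k\le4}\Big(|\partial^ka_L|+\sum_i\|\partial^ka\|_1\Big).
\end{aligned}$$
Time derivatives are evaluated along the closed loop. Without disturbances, $\mathcal N$ is a continuous function of the state that vanishes only at the equilibrium. As usual for wave equations, a bound on $\mathcal N$ expresses both smoothness along the cable and compatibility at its ends.

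**Proposition 2 (uniform stability).** *Suppose that (6) holds and that $\varphi_i'>0$ on $[0,1]$ for every $i$. There are $\delta,\gamma,C>0$ such that the following holds for every $N\ge3$. If the disturbances are smooth in time, $\mathcal N(0)\le\delta$, and $\sup_t\mathcal A\le\delta$, then the solution of (1)–(5), (8) exists for all $t\ge0$, and*
$$\mathcal N(t)\le Ce^{-\gamma t}\mathcal N(0)+C\sup_{0\le t'\le t}e^{-\gamma(t-t')}\mathcal A(t').\tag{9}$$
*All links remain taut, with $T_{ij}\ge\tau_i/2$. The thrusts remain positive, and $|f_i-f_i^*|+|M_i|\le C\mathcal N$.*

*Proof.* See Appendix B.

This covers transport over any distance $L$. Start at rest, and let $x_d$ follow a fixed smooth rest-to-rest profile, scaled to length $L$ and duration $t_f\ge1$. Then $\mathcal A\lesssim L/t_f^2$. A duration of order $1+\sqrt L$ is therefore admissible for all $N$, and the tracking error is $O(L/t_f^2)$.

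A norm stronger than the energy is unavoidable. The states at rest in which just one link has an arbitrary direction satisfy $\|q-e\|\le2/\sqrt N$. They form a sphere that is not contractible in the state space. This sphere cannot lie in the region of attraction of a smooth time-invariant feedback, since that region is contractible [16].

## V. Necessity of the Condition and the Continuum Limit

### A. An Obstruction for All Controllers

Let the disturbances vanish, and allow arbitrary thrust vectors. Write $\mathbf x=(w,\dot w,p,\dot p)$, with the Euclidean norm. Call positive numbers $(C_N,\gamma_N)$ *achievable* if, for every sufficiently small $\mathbf x(0)$, some measurable input gives
$$|\mathbf x(t)|+\sum_i|u_i(t)-u_i^*|\le C_Ne^{-\gamma_Nt}|\mathbf x(0)|,\qquad t\ge0 .$$
The neighborhood of initial states may depend on $N$.

Proposition 2 gives an achievable pair with $\gamma_N=\gamma$ and $C_N$ polynomial in $N$. Indeed, $|\mathbf x|\lesssim\sqrt N\mathcal N$. The linearized closed loop has polynomially bounded coefficients, so $\mathcal N(0)\le N^C|\mathbf x(0)|$ for sufficiently small $\mathbf x(0)$ when the attitudes and thrusts start at equilibrium.

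**Proposition 3 (obstruction).** *Suppose that one of the following holds.*

1. *On some cable there are $s_-<s_\circ<s_+$ with $\varphi(s_\circ)>\max\{\varphi(s_-),\varphi(s_+)\}$.*
2. *All cables have the same $\tau,\lambda,\mu$, and $\varphi'<0$ somewhere.*

*Then, for all large $N$, every achievable pair satisfies $C_N/\gamma_N\ge e^{cN}$.*

*Proof.* See Appendix C.

For identical, equally loaded cables, uniform stabilization is thus possible if $\min\varphi'>0$ and impossible if $\min\varphi'<0$. The case $\min\varphi'=0$ is not decided here.

### B. Inextensible Continuum Cables

The continuum model replaces (1) by
$$\mu(x_{tt}+ge-a)=(Tq)_s,\qquad x_s=\lambda q,\qquad|q|=1,\qquad x(t,0)=x_L+R_L\rho .\tag{10}$$
Equations (2)–(5) and (8) are retained, with the index $N$ replaced by evaluation at $s=1$, and with $F^L=(Tq)(t,0)$. Define $\mathcal N_\infty$ and $\mathcal A_\infty$ as before, using the $L^2$, $H^1$ and $H^2$ norms. We take smooth disturbances, and put $a_j(t)=a(t,s_j)$ in the link model.

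The *sample* of a continuum solution has the same $w$ and $\mathbf d$, and has $\tilde p_j=p(t,s_j)$ and $\tilde\theta_j=\theta(t,s_j)$. Its distance from an $N$-link motion is
$$\mathcal E_N=E[X-\tilde X]^{1/2}+|\mathbf d-\tilde{\mathbf d}| .$$

**Proposition 4 (continuum limit).** *Assume (6) and $\varphi_i'>0$ on $[0,1]$ for every $i$. There is $\delta_1>0$ such that the following statements hold when $\delta$ is sufficiently small and $\sup_t\mathcal A_\infty\le\delta$.*

1. *Every sequence of closed-loop motions with $N\to\infty$ and $\mathcal N(0)\le\delta$ has a subsequence that converges locally uniformly to a global continuum solution. The limit satisfies (9) for almost every $t$, with $\mathcal N_\infty(t)$, $\mathcal A_\infty$ and $\limsup_N\mathcal N(0)$ in the corresponding places.*
2. *For every global continuum solution with $\mathcal N_\infty\le\delta_1$, and every $N$-link motion with $\mathcal N(0)\le\delta$,*
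$$\mathcal E_N(t)\le Ce^{-ct}\mathcal E_N(0)+C/N,\qquad t\ge0 .$$

*In particular, let the system start at equilibrium, with disturbances that vanish near $t=0$. Then there is exactly one global continuum solution with $\mathcal N_\infty\le\delta_1$. The payload pose and all node positions of the link model stay within $C/N$ of it for all $t\ge0$.*

*Proof.* See Appendix D.

## VI. Example

For a homogeneous cable, $\mu$ is a constant multiple of $\lambda$. The condition $\varphi'>0$ then reads
$$\frac{\lambda'}{\lambda}<\frac{\sigma'}{2\sigma}.$$
The link length must grow toward the quadrotor more slowly than the square root of the tension. Equal links satisfy this for every positive payload and cable mass.

The first example of [1] has four quadrotors, a $0.5$ kg payload, and cables of mass $0.05$ kg. The attachment points lie above the center of mass, so $\Lambda>0$. Proposition 2 applies to every subdivision into $N\ge3$ equal links, with any positive gains.

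With equal load shares, $\sigma(1)/\sigma(0)=1.4$. Now subdivide the same cables so that the top links are 20% longer than the bottom links, that is, $\lambda(1)=1.2\lambda(0)$. Then $\varphi(1)/\varphi(0)=1.4/1.44<1$, and Proposition 3 applies. Both families discretize the same continuum system, but only the first can be stabilized uniformly.

## Appendix

### A. Proof for Proposition 1

Put $v=\dot y$, $F_j=T_jp_j$, $\kappa_j=T_j/l_j$, and $\kappa(s)=\sigma/\lambda$. Then
$$F_j=\kappa_j(y_j-y_{j-1}),\qquad\dot F_j=\kappa_j(v_j-v_{j-1})+\dot\theta_jp_j,$$
$$h\kappa_j=\kappa(s_j)+O(h+\delta_0),\qquad\kappa_{j+1}-\kappa_j=\kappa'(s_j)+O(h+\delta_0).$$
Let $o=(y_{iN},Z_iw)_i$ be the linearized displacements of the quadrotors, and let
$$\mathcal D_0=|\dot o|^2+\sum_i(|\Phi|^2+|\eta|^2).$$
The map $w\mapsto(G_iw)_i$ is injective, since the $\rho_i$ are not collinear. Hence
$$|w|\lesssim|o|+\sum_i\|p\|,\qquad|\dot w|\lesssim|\dot o|+\sum_i|v_0| .\tag{11}$$
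We also have $|v_0|+|v_N|+\|y\|_\infty\lesssim\mathcal D^{1/2}$ and $|\ddot w|+|\dot\eta|\lesssim\mathcal D^{1/2}+|r|$. The symbols $\simeq$ and $\preceq$ denote equality and inequality up to
$$O\big((h+\delta_0)\mathcal D+|r|\mathcal D^{1/2}\big).\tag{12}$$

*1) Energy.* Define
$$2V_1=\dot w^T\mathbf M\dot w+w^T\mathbf Kw+\sum_i\Big(\sum_{j=1}^{N-1}m_j|v_j|^2+\sum_{j=1}^NT_jl_j|p_j|^2+k_x|y_N|^2+m_Q|\eta|^2\Big).$$
By (6) and (11), $V_1\asymp E$. In $\dot V_1$, the terms $F_1\cdot v_0$ from the payload and the cables cancel. Since $v_N-\eta=-b\Phi$,
$$\dot V_1\simeq-\dot w^T\mathbf C\dot w-\sum_i(b|\Phi|^2+k_v|\eta|^2)\le-c\mathcal D_0 .\tag{13}$$

*2) Position of the Quadrotors.* We use a static extension of the boundary values, an idea found in [17]. By (6) and (11), the quadratic form
$$\mathcal K(X)=w^T\mathbf Kw+\sum_i\Big(\sum_jT_j^*l_j|p_j|^2+k_x|y_N|^2\Big)$$
is equivalent to $|w|^2+\sum_i\|p\|^2$. Let $\bar X=(\bar w,\bar y)$ minimize $\mathcal K$ among configurations with the same $o$ as $X$. The map $X\mapsto\bar X$ is a $\mathcal K$-orthogonal projection, so $\mathcal K(X,\bar X)=\mathcal K(\bar X)$.

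Moreover, $\mathcal K(\bar X)\asymp|o|^2$. The lower bound follows from (6). For the upper bound, take the smallest $w$ with the given values $Z_iw$, and a constant $p$ on each cable. By linearity, also $\mathcal K(\dot{\bar X})\lesssim|\dot o|^2$.

Let $V_2=\bar w^T\mathbf M\dot w+\sum_i\sum_{j=1}^{N-1}m_jv_j\cdot\bar y_j$. Then $|V_2|\lesssim E$, and summation by parts gives
$$\dot V_2\simeq-\mathcal K(X,\bar X)+\sum_i\Phi\cdot y_N-\bar w^T\mathbf C\dot w+O(|\dot o|E^{1/2}).$$
Therefore
$$\dot V_2\preceq-c|o|^2+C\mathcal D_0^{1/2}\mathcal D^{1/2}.\tag{14}$$

*3) Multiplier for a Cable.* Choose $B>0$ with $B\mu/\kappa+\mu'>0$ on $[0,1]$. Then choose $\varepsilon>0$ with $\varepsilon B<\min\mu\varphi'$. Put
$$\psi(s)=\exp\Big(B\int_0^s\frac{ds'}{\kappa}\Big),\qquad\alpha=\frac{1+\varepsilon}{B}\psi .$$
Since $\varphi=\kappa/\mu$, these functions satisfy
$$(\alpha\mu)'>0,\qquad\alpha'-\frac\psi\kappa=\frac{\varepsilon\psi}{\kappa}>0,\qquad\alpha\mu\kappa'+\psi\mu-\kappa(\alpha\mu)'=\alpha\mu^2\varphi'-\varepsilon\psi\mu>0 .\tag{15}$$
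Write $\alpha_j=\alpha(s_j)$, $\psi_j=\psi(s_j)$, $\beta_j=\alpha_jm_j$, and $\zeta=\eta-bk_xy_N$. Define
$$P=\sum_{j=1}^{N-1}\beta_jv_j\cdot(F_j+F_{j+1})+\beta_1F_1\cdot v_0+\beta_{N-1}T_N\Big(\zeta\cdot p_N-\tfrac12b\sigma(1)|p_N|^2\Big),$$
$$Q=-\sum_{j=1}^{N-1}m_j\psi_jv_j\cdot y_j .$$
As $\beta_j=O(h)$, we have $|P|+|Q|\lesssim E$.

Note that $v_N=\zeta-b\sigma(1)p_N$. Up to (12), the derivatives of the last two terms of $P$ are thus
$$\beta_1\kappa_1(v_1-v_0)\cdot v_0\qquad\text{and}\qquad\beta_{N-1}\kappa_N(v_N-v_{N-1})\cdot v_N .$$
They cancel the products $v_0\cdot v_1$ and $v_{N-1}\cdot v_N$ that come from the sum. We obtain
$$\begin{aligned}
\dot P\simeq{}&\sum_{j=1}^{N-1}\alpha_j(|F_{j+1}|^2-|F_j|^2)-\sum_{j=1}^{N-1}\beta_j(\kappa_{j+1}-\kappa_j)|v_j|^2\\
&-\sum_{j=2}^{N-1}\kappa_j(\beta_j-\beta_{j-1})\,v_j\cdot v_{j-1}-\beta_1\kappa_1|v_0|^2+\beta_{N-1}\kappa_N|v_N|^2 .
\end{aligned}$$
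Sum the first term by parts. In the third, use $(\alpha\mu)'>0$ and $2|v_j\cdot v_{j-1}|\le|v_j|^2+|v_{j-1}|^2$. With smooth coefficients evaluated at $s_j$, this gives
$$\dot P\preceq-h\sum_{j=1}^N\alpha'|F_j|^2-h\sum_{j=1}^{N-1}\big(\alpha\mu\kappa'-\kappa(\alpha\mu)'\big)|v_j|^2-\frac{|F_1|^2}B-c|v_0|^2+C(|F_N|^2+|v_N|^2).$$

Next,
$$\dot Q\simeq-\sum_{j=1}^{N-1}m_j\psi_j|v_j|^2+\sum_{j=1}^NF_j\cdot(\psi_jy_j-\psi_{j-1}y_{j-1})+F_1\cdot y_0-\psi_NF_N\cdot y_N .$$
Each term of the second sum equals
$$\frac{\psi_j+\psi_{j-1}}{2\kappa_j}|F_j|^2+\frac{\kappa_j(\psi_j-\psi_{j-1})}2\big(|y_j|^2-|y_{j-1}|^2\big).$$
Here $\kappa_j(\psi_j-\psi_{j-1})=B\psi_{j-1}+O(h+\delta_0)$, and $\sum_j\big||y_j|^2-|y_{j-1}|^2\big|\lesssim E$. Since $\psi$ increases from $\psi(0)=1$, another summation by parts yields
$$\dot Q\preceq-h\sum_{j=1}^{N-1}\psi\mu|v_j|^2+h\sum_{j=1}^N\frac\psi\kappa|F_j|^2+F_1\cdot y_0-\frac B2|y_0|^2+C(|F_N|^2+|y_N|^2).$$

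Add the two estimates, and use (15) and $F_1\cdot y_0-\frac B2|y_0|^2\le|F_1|^2/(2B)$. The result is
$$\dot P+\dot Q\preceq-c\big(\|v\|^2+\|p\|^2+|p_1|^2+|v_0|^2\big)+C\big(|p_N|^2+|v_N|^2+|y_N|^2\big).$$
Let $V_3=\sum_i(P_i+Q_i)$. By (11) and $|p_N|\lesssim|\Phi|+|o|$,
$$\dot V_3\preceq-c\mathcal D+C(\mathcal D_0+|o|^2).\tag{16}$$

*4) Lyapunov Function.* Take $V=C_1V_1+C_2V_2+V_3$, choosing first $C_2$ and then $C_1$ large. By (13), (14) and (16), $V\asymp E$ and $\dot V\preceq-c\mathcal D$. For $N\ge N_0$ and small $\delta_0$, Young's inequality absorbs the error (12) at the cost of $C|r|^2$.

Finitely many values $N<N_0$ remain. For $\theta=0$ and $r=0$, (13) holds without error. Suppose that $\mathcal D_0\equiv0$ along a solution. Then $v_N=0$ and $p_N$ is constant. Hence $v_{N-1}=0$, and $F_{N-1}=F_N$ is constant. By induction all $v_j$ vanish, and $\dot w=0$ by (11). Testing the static equations with $X$ gives $\mathcal K(X)=\sum_i\Phi\cdot y_N=0$, so $X=0$.

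By LaSalle's principle, each of these systems is Hurwitz. Its quadratic Lyapunov function has the required properties after $\delta_0$ is reduced. ∎

### B. Proof for Proposition 2

We write the nonlinear system in the form (7), and apply Proposition 1 to $\partial^kX$ for $0\le k\le4$.

*1) Tension.* The following computation extends the chain identity of [13, Sec. 2.2] to our masses and end conditions. Put $T_{N+1}=q_N\cdot u$ and
$$\chi_0=q_1\cdot(\ddot x_0+ge-a_0),\qquad\chi_j=\frac{T_{j+1}-T_j}{m_j}\quad(1\le j\le N).$$
Let $\nu_j=|q_{j+1}-q_j|^2/(2m_j)$ for $1\le j<N$. Terms containing $\nu_0$ or $\nu_N$ are omitted below.

Substitute (1) and (2) into the constraint $q_j\cdot(\ddot x_j-\ddot x_{j-1})=-l_j|\dot q_j|^2$. This gives $\chi_j-\chi_{j-1}=hS_j$ for $1\le j\le N$, where
$$hS_j=-l_j|\dot q_j|^2+T_{j+1}\nu_j+T_{j-1}\nu_{j-1}-q_j\cdot(a_j-a_{j-1}).\tag{17}$$
With $\Gamma_j=h\sum_{k\le j}S_k$, it follows that
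$$T_j=q_N\cdot u-\sum_{k=j}^Nm_k(\chi_0+\Gamma_k).\tag{18}$$

*2) Reduced Equations.* Let $\ell=\sum_jl_j(1-e\cdot q_j)$. There is a smooth function $\mathcal Q(w)=O(|w|^2)$ such that
$$(x_j-x_j^*)^\perp=y_j+\mathcal Q(w)^\perp,\qquad\xi=y_N+(Zw-\ell)e+\mathcal Q(w).$$
Collect the following variables over all cables:
$$\omega_0=(d,a_L,a_0,a_N,\ell,\dot\ell),\qquad\omega=(\omega_0,w,\dot w,\ddot w,p_1,p_N,y_N,\dot y_N,\theta_1,\theta_N).$$
Their number is independent of $N$. The symbol $\mathcal R$ denotes any sum of

- a linear function of $\omega_0$ and of the sums $\sum_{j=1}^Nm_{ij}\Gamma_{ij}$, and
- a smooth function of $\omega$ that vanishes to second order at zero.

The coefficients and derivatives of these functions are bounded uniformly in $N$ near zero, and they do not depend on $j$.

Since $u=A+d$ and $q_N\cdot\dot q_N=0$, we have
$$q_N\cdot u-f^*=-k_zZw-c_zZ\dot w+\mathcal R,\qquad\chi_0-g=Z\ddot w+\mathcal R .$$
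Note that $\dot p_N$ does not occur. Thus (18) becomes
$$\theta_j=-k_zZw-c_zZ\dot w+\mathcal R-\sum_{k=j}^Nm_k(Z\ddot w+\mathcal R+\Gamma_k).\tag{19}$$

The horizontal parts of (2) and (5) give
$$m_Q\,\partial(\dot\xi+b\Psi)^\perp=-\Psi^\perp-k_v(\dot\xi+b\Psi)^\perp-\theta_Np_N+d^\perp+m_Qa_N^\perp .$$
In (3), we substitute
$$F^L=\tau e+T_1p_1+\theta_1e-m_0G\ddot w+\mathcal R,\qquad\sum_i\tau_i\rho_i\times R_L^Te=-\Lambda\vartheta^\perp+O(|\vartheta|^2),$$
and eliminate the linear term $\theta_1e$ by (19). Together with the horizontal part of (1), these identities show that $X$ satisfies (7), with the true tensions and with
$$r_j=a_j^\perp+\mathcal R,\qquad r_N=\mathcal R,\qquad r_0=\mathcal R .\tag{20}$$

*3) Lower Derivatives.* Until the last step, assume that $\epsilon=\mathcal N+\mathcal A$ is below a small constant independent of $N$. The direction $q_j=\mathsf q(p_j)$ is a fixed smooth function of $p_j$. Hence
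$$\|q-e\|_2+\sum_{k\le3}\|\partial^k(q-e)\|_1+\|\partial^4q\|\lesssim\mathcal N,\qquad|\partial^4q_j|\lesssim|\partial^4p_j|+\mathcal N .$$
Let $k\le3$. By (17) and the Leibniz rule,
$$\|S\|+h\sum_j|\partial^kS_j|\lesssim\mathcal N^2+\mathcal A,\qquad|\partial^k\ell|+|\partial^k\dot\ell|\lesssim\mathcal N^2 .$$
By (8), each derivative of $d$ is $O(|\mathbf d|)$. Therefore $|\partial^k\omega|\lesssim\epsilon$, and
$$\|\partial^k\Gamma\|_\infty+|\partial^k\mathcal R|\lesssim\mathcal N^2+\mathcal A+|\mathbf d|,\qquad k\le3 .\tag{21}$$

Put $\mathcal F=|\mathbf d|+\sum_{k\le4}E[\partial^kX]^{1/2}$. We claim that
$$\mathcal F\lesssim\mathcal N+\mathcal A,\qquad\mathcal N\lesssim\mathcal F+\mathcal A .\tag{22}$$
In the first inequality, only $\partial^4\eta$ is not bounded directly by $\mathcal N$. It is bounded by differentiating the second equation of (7) three times and using (21).

For the second inequality, we bound every term of $\mathcal N$ by $C(\mathcal F+\mathcal A+\mathcal N^2)$. The terms with $\mathbf d$, $w$, $\partial^4p$ and $\partial^5y$ occur in $\mathcal F$. The terms with $\theta$ are bounded by (19), (21) and the estimate for $\|S\|$, because
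$$D\theta_j=(m_j/h)(Z\ddot w+\mathcal R+\Gamma_j),\qquad j<N .$$
For the terms with $p$, use
$$D(T^*p)_j=(m_j/h)(\ddot y_j-a_j^\perp-\mathcal R)-D(\theta p)_j .$$
Applying $\partial^k$ with $k\le3$ bounds $\|\partial^kp\|_1$. Applying $D$ bounds $\|p\|_2$, since $\|D\ddot y\|\lesssim\|\ddot p\|$.

Finally, $(Re,\varsigma)$ is a chart near $R=I$, and $Re=(A+d)/|A+d|$. So $|R-I|$ is bounded by the terms already estimated. Absorbing $\mathcal N^2$ proves (22).

*4) Highest Derivatives.* Define
$$\mathcal Y_0=\sum_{k\le4}\mathcal D[\partial^kX]^{1/2}+|\mathbf d|+\mathcal A,\qquad\mathcal Y=\mathcal Y_0+|\partial^6w|+\sum_i\|\partial^4\theta\|_1 .$$
By (22), $\epsilon\lesssim\mathcal Y_0$.

The expression $\partial^4S$ contains $\partial^5p$ and $D\partial^4q$, which $\mathcal Y$ does not bound. Only its partial sums are needed, however. If $I_j=\sum_{j_0<k\le j}\mathsf c_k\cdot(z_k-z_{k-1})$, summation by parts gives
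$$\|I\|+|I_N|\lesssim\|\mathsf c\|_1\big(\|z\|+|z_{j_0}|+|z_N|\big).\tag{23}$$
The terms of $h\,\partial^4S_j$ that contain those derivatives are
$$-2\,\mathsf q'(p_j)^T\dot q_j\cdot(\partial^5y_j-\partial^5y_{j-1}),\qquad T_{j+1}\frac{q_{j+1}-q_j}{m_j}\cdot(\partial^4q_{j+1}-\partial^4q_j),$$
and the analogous term from $T_{j-1}\nu_{j-1}$.

In each of them, the coefficient has $\|\mathsf c\|_1\lesssim\mathcal N$. For $z=\partial^5y$ and $z=\partial^4q$, the bracket in (23) is $O(\mathcal Y_0)$. This is where the end terms of $\mathcal D$ are used.

The absolute values of all other terms of $h\,\partial^4S_j$ have sum $O(\epsilon\mathcal Y+\mathcal A)$, by the Cauchy–Schwarz inequality and the bounds in Step 3. Thus
$$\|\partial^4\Gamma\|+|\partial^4\Gamma_N|\lesssim\epsilon\mathcal Y+\mathcal A .$$
In the same way,
$$\partial^5\ell=\sum_j\frac{p_j}{\sqrt{1-|p_j|^2}}\cdot(\partial^5y_j-\partial^5y_{j-1})+O(\mathcal N^2)=O(\epsilon\mathcal Y).$$
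It follows that $|\partial^4\omega|\lesssim\mathcal Y$, and hence $|\partial^4\mathcal R|\lesssim\epsilon\mathcal Y+\mathcal A+|\mathbf d|$.

For $k\le4$, the commutator with the tension satisfies
$$\|\partial^k(Tp)-T\partial^kp\|_1\lesssim\sum_{k'=1}^k\|\partial^{k'}\theta\|_1\|\partial^{k-k'}p\|_1\lesssim\epsilon\mathcal Y .$$
So $\partial^kX$ satisfies (7), with the same tensions and with a source $r^{(k)}$ such that
$$|r^{(k)}|\lesssim\epsilon\mathcal Y+\mathcal A+|\mathbf d| .\tag{24}$$
For $k=4$, the third equation of (7) gives $|\partial^6w|\lesssim\mathcal Y_0+\epsilon\mathcal Y$. Equation (19) then gives the same bound for $\|\partial^4\theta\|_1$. For small $\epsilon$, we conclude that $\mathcal Y\lesssim\mathcal Y_0$.

*5) Lyapunov Function for the Complete System.* The hypothesis of Proposition 1 holds, since $\|\theta\|_2+\|\dot\theta\|_1\le\mathcal N$. Let $V_d(\mathbf d)$ be a strict quadratic Lyapunov function for (8), and put
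$$W=\sum_{k\le4}V[\partial^kX]+C_3V_d .$$
Then $W\asymp\mathcal F^2$. By Proposition 1 and (24), for large $C_3$ and small $\epsilon$,
$$\dot W\le-4\gamma W+C\mathcal A^2,$$
with $\gamma>0$ independent of $N$. Integration and (22) give (9) as long as $\epsilon$ stays below its threshold.

For small $\delta$, (9) keeps $\epsilon$ below half of that threshold. By continuity, (9) holds throughout the interval of existence. For each $N$, the state stays in a compact set on which the closed loop is smooth, so the solution is global.

Finally, $\|\theta\|_\infty+|A-u^*|+|\dot A|+|\ddot A|\lesssim\mathcal N$. With (8) and the formulas following it, this gives the bounds on tensions, thrusts and moments. ∎

### C. Proof for Proposition 3

*1) A Trapped Mode.* In case 1, we may take the three points in $(0,1)$, and we put $j_\pm=\lfloor Ns_\pm\rfloor$. In case 2, choose $0<s_\circ<s_+<1$ with $\varphi(s_\circ)>\varphi(s_+)$, and put $j_-=0$ and $j_+=\lfloor Ns_+\rfloor$.

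Let $\kappa_j=T_j^*/l_j$. Let $\varpi^2$ be the largest eigenvalue of
$$\kappa_j(z_j-z_{j-1})-\kappa_{j+1}(z_{j+1}-z_j)=\varpi^2m_jz_j\quad(j_-<j<j_+),\qquad z_{j_\pm}=0 .$$
Normalize its eigenvector by $\sum m_jz_j^2=1$, and extend it by zero. Testing the Rayleigh quotient with alternating signs on $\lfloor\sqrt N\rfloor$ consecutive nodes near $s_\circ$ gives
$$h^2\varpi^2\ge4\varphi(s_\circ)-o(1).$$

For large $N$, we therefore have $m_j\varpi^2\ge(4+2c)\kappa_j$ on a fixed neighborhood of $s_+$. If $|z_{j+1}|\le|z_j|$ there, the recurrence gives
$$\kappa_j|z_{j-1}|\ge(m_j\varpi^2-\kappa_j-2\kappa_{j+1})|z_j|\ge(1+c)\kappa_j|z_j| .$$
Starting from $z_{j_+}=0$, this applies to a number of nodes proportional to $N$. Since $|z_j|\lesssim\sqrt N$, we obtain $|z_{j_+-1}|\lesssim e^{-cN}$ with a new $c$. In case 1, the same argument gives $|z_{j_-+1}|\lesssim e^{-cN}$.

*2) Its Amplitude under an Arbitrary Input.* Choose horizontal vectors $\mathbf c_i$ with $\sum_i|\mathbf c_i|^2=1$, as follows. In case 1, only the vector of the given cable is nonzero. In case 2, require $\sum_iH_i^T\mathbf c_i=0$. This is possible because $w\mapsto(H_iw)_i$ annihilates vertical translations, and so has rank at most $5<2n$.

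Put $Y_j=\sum_i\mathbf c_i\cdot y_{ij}$ and $U=\sum_jm_jz_jY_j$. In case 2, $Y_0=0$. The horizontal part of (1) and summation by parts give
$$\ddot U+\varpi^2U=\kappa_{j_-+1}z_{j_-+1}Y_{j_-}+\kappa_{j_+}z_{j_+-1}Y_{j_+}+O_N\Big(|\mathbf x|^2+\sum_i|u_i-u_i^*|^2\Big),$$
where the constant in $O_N$ may depend on $N$. In both cases, the linear terms on the right are $O(Ne^{-cN}|\mathbf x|)$.

Start from the equilibrium configuration with $\dot w=0$ and $\dot y_{ij}=\epsilon z_j\mathbf c_i$. Then $U(0)=0$, $\dot U(0)=\epsilon$, and $|\mathbf x(0)|\lesssim N^2\epsilon$. Apply an input that achieves $(C_N,\gamma_N)$.

The function $e^{-\mathrm i\varpi t}(\dot U+\mathrm i\varpi U)$ starts at $\epsilon$ and tends to zero. Its derivative has modulus $|\ddot U+\varpi^2U|$. Hence
$$\epsilon\le CN^3e^{-cN}\frac{C_N}{\gamma_N}\,\epsilon+O_N(\epsilon^2).$$
Divide by $\epsilon$, let $\epsilon\to0$ with $N$ fixed, and reduce $c$. ∎

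### D. Proof for Proposition 4

*1) Existence.* Sampling is bounded from $H^k$ to $\|\cdot\|_k$ for $k=1,2$. Thus $\mathcal A\lesssim\mathcal A_\infty$, and Proposition 2 applies.

Interpolate $p$ and $\theta$ linearly in $s$, keeping them constant on the first cell. Their time derivatives up to order three are bounded in $H^1$. By the Arzelà–Ascoli theorem, the derivatives up to order two converge locally uniformly along a subsequence. We may also assume that $w$ converges in $C^2$, and that $f$, $R$ and $\mathbf d$ converge in $C^1$, on bounded intervals.

The node positions and the summed equation
$$T_jq_j-T_1q_1=\sum_{0<k<j}m_k(\ddot x_k+ge-a_k)$$
involve only Riemann sums, so the limit satisfies (10). Equations (2), (3), (8) and $fRe=A+d$ pass to the limit as well. The limits of $A$, $f$ and $R$ have bounded second derivatives, so the attitude feedback holds almost everywhere. Weak lower semicontinuity gives the bound on $\mathcal N_\infty$.

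*2) Consistency.* Take a continuum solution with $\mathcal N_\infty\le\delta_1$. By (10), the function $\chi=T_s/\mu=q\cdot(x_{tt}+ge-a)$ satisfies
$$\chi_s=-\lambda|q_t|^2+T|q_s|^2/\mu-q\cdot a_s,\qquad T(s)=q(1)\cdot u-m_Q\chi(1)-\int_s^1\mu\chi .$$
These are the continuum forms of (17) and (18). We have uniform bounds on $q,T$ in $H^2$ and on $q_t,q_{tt},a$ in $H^1$. They give the following estimates for the sample.

- Its node positions and their first two time derivatives differ from those of $x(t,s_j)$ by $O(h)$.
- The quantity $[Tq]_{s_j}^{s_{j+1}}/m_j$ is a weighted cell average of $x_{tt}+ge-a$. It differs from the nodal value by $O(h)$ in $\|\cdot\|$.
- The values of $q$ and $T$ at $s=h$ and $s=0$ differ by $O(h)$, and $m_0=O(h)$.
- We have $\tilde\Gamma_j=\chi(s_j)-\chi(0)+O(h)$. The weighted cell averages of $\chi$ differ from its nodal values by $O(h)$ in $\|\cdot\|$.

Hence the sample satisfies (7) and (20) with an additional source of size $O(h)$. It satisfies (19) with an error $O(h)$ in $\|\cdot\|_1$. Both bounds are uniform in time.

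*3) Error Estimate.* Let $\Delta$ denote the difference between the $N$-link motion and the sample. Let $\epsilon\lesssim\delta+\delta_1$ bound $\mathcal N$, $\mathcal N_\infty$ and $\mathcal A_\infty$. Put
$$\mathcal Y=\mathcal D[\Delta X]^{1/2}+|\Delta\mathbf d|+|\Delta\ddot w|+\sum_i\|\Delta\theta\|_1 .$$
In (17), use the identities
$$\Delta|\dot q|^2=(\dot q+\dot{\tilde q})\cdot\big(\mathsf q'(p)\Delta\dot p+(\mathsf q'(p)-\mathsf q'(\tilde p))\dot{\tilde p}\big),$$
$$\Delta(T|Dq|^2)=\Delta\theta\,|D\tilde q|^2+T(Dq+D\tilde q)\cdot D\Delta q .$$
Apply (23) with $z=\Delta\dot y$ and with $z=\Delta q$. The coefficients are $O(\epsilon)$ in $\|\cdot\|_1$, and the remaining terms have absolute sum $O(\epsilon\mathcal Y)$. The same argument applies to $\Delta\dot\ell$. The disturbances are the same in both motions, so
$$\|\Delta\Gamma\|+|\Delta\Gamma_N|+|\Delta\ell|+|\Delta\dot\ell|\lesssim\epsilon\mathcal Y,\qquad|\Delta\mathcal R|\lesssim\epsilon\mathcal Y+|\Delta\mathbf d| .$$

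Also, $\Delta(Tp)=T\Delta p+\tilde p\,\Delta\theta$, where $\|\tilde p\,\Delta\theta\|_1\lesssim\epsilon\mathcal Y$. Thus $\Delta X$ satisfies (7), with the tensions of the $N$-link motion and with
$$|r|\lesssim\epsilon\mathcal Y+|\Delta\mathbf d|+h .$$
For small $\epsilon$, the third equation of (7) and the difference of the two versions of (19) give
$$\mathcal Y\lesssim\mathcal D[\Delta X]^{1/2}+|\Delta\mathbf d|+h .$$
The difference $\Delta\mathbf d$ satisfies (8). By Proposition 1, for large $C_3$ the function $W=V[\Delta X]+C_3V_d(\Delta\mathbf d)$ obeys
$$W\asymp\mathcal E_N^2,\qquad\dot W\le-cW+Ch^2 .$$
Integration proves statement 2.

For a start at equilibrium, statement 1 gives a continuum solution, and it has $\mathcal N_\infty\le\delta_1$ when $\delta$ is small. Here $\mathcal E_N(0)=0$. The errors in payload pose and node positions are $O(\mathcal E_N+h)$, and hence $O(1/N)$ for all time. Every continuum solution in the stated class is the limit of these same $N$-link motions, which proves uniqueness. ∎
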